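\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\Prob}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\Sink}{\mathcal S}
\newcommand{\grad}{\nabla_{\!g}}
\newcommand{\vol}{\mathrm{vol}_g}
\newcommand{\dd}{\,\mathrm d}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}

\title{Sinkhorn Identifiability on Compact Manifolds\\ via the Jordan Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-step generator can be trained by pushing the velocity field of the Sinkhorn
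divergence to zero. The field is \emph{identifiable} if it vanishes only when the
model equals the target. \citet{nurgulan2026} proved that, for a symmetric Lipschitz
cost on a compact, connected Riemannian manifold, identifiability is equivalent to
injectivity of the Gibbs kernel on signed measures. We give a simpler proof of this
theorem under the same hypotheses. The idea is to choose the solution of the
transport problem first and to read off its marginals afterwards. If the kernel
annihilates a signed measure, then the positive and negative parts of that measure
already solve the Sinkhorn equations for two distinct distributions with zero
velocity. This removes the intermediate lemma and the perturbation argument of the
original proof, and each implication takes a few lines. The resulting counterexample
is explicit, and its two distributions are mutually singular.
\end{abstract}

\section{Introduction}

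Wasserstein gradient flows provide training targets for generative models that sample
in one network evaluation. In W-Flow \citep{han2026} and Sinkhorn drifting
\citep{he2026}, generated points are moved along the velocity field of the Sinkhorn
divergence, and the network is fitted to the moved points. A vanishing field gives no
training signal, so one wants it to vanish only at the target. This property is
called \emph{identifiability}.

In RW-Flow, \citet{nurgulan2026} carried the method over to compact manifolds and
determined exactly which costs have this property: those whose Gibbs kernel
annihilates no nonzero signed measure. Their proof first shows that zero velocity is
equivalent to an integral equation weighted by a transport potential. For a degenerate
kernel, it then picks a base distribution, solves its self-transport problem, and uses
the solution to perturb that distribution while preserving mass and positivity. The
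counterexample thus depends on the solution of a nonlinear equation. This suggests a
question: \emph{can a counterexample be read directly from the annihilated measure?}

We show that it can. The Sinkhorn equations are nontrivial to solve for given
marginals, but recovering the marginals from a given solution is only a
multiplication. We therefore prescribe the solution, taking it to be the Jordan
decomposition of the annihilated measure. In the same variables, the other implication
is a cancellation. The proof uses no result of \citet{nurgulan2026}. From transport
theory it needs only the classical existence and uniqueness of the potentials that
define the field.

\section{Background: The Sinkhorn Velocity Field}
\label{sec:background}

Throughout, $(\M,g)$ is a compact, connected Riemannian manifold, $\eps>0$, and
$c:\M\times\M\to\mathbb R$ is symmetric and Lipschitz. The Gibbs kernel is
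$k=e^{-c/\eps}$; it need not be positive definite. For a finite signed Borel measure
$\sigma$, put
\[
  (k*\sigma)(x)=\int k(x,y)\dd\sigma(y),
\]
and write $f\sigma$ for the measure with density $f$ with respect to $\sigma$. By a
\emph{positive measure} we mean a finite, nonnegative, nonzero one. If $\sigma$ is
positive, then $k*\sigma$ is strictly positive and Lipschitz, so its logarithm is
Lipschitz too.

For probability measures $q,p\in\Prob(\M)$, the entropic transport cost and the
Sinkhorn divergence are
\begin{align*}
  \OT(q,p)&=\min_{\pi\in\Pi(q,p)}\int c\dd\pi+\eps D_{\mathrm{KL}}(\pi\,\|\,q\otimes p),\\
  \Sink(q,p)&=\OT(q,p)-\tfrac12\OT(q,q)-\tfrac12\OT(p,p),
\end{align*}
where $\Pi(q,p)$ is the set of couplings. We use the following classical result,
which assumes neither definiteness nor injectivity of $k$; see
\citet[Sec.~4, in particular Thms.~4.2 and~4.7]{nutz2022} or \citet{dimarino2020}.

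\begin{proposition}[Schr\"odinger Potentials]
\label{prop:potentials}
For all $q,p\in\Prob(\M)$ there are $u,v\in C(\M)$, unique up to the shift
$(u+C,v-C)$, such that
\begin{equation}
\label{eq:system}
  e^{-u/\eps}=k*(e^{v/\eps}p),\qquad e^{-v/\eps}=k*(e^{u/\eps}q)\qquad\text{on }\M.
\end{equation}
The optimal coupling is $\pi^{qp}=e^{(u\oplus v-c)/\eps}\,q\otimes p$, where
$(u\oplus v)(x,y)=u(x)+v(y)$. The pair $(u,v)$ maximizes
\[
  D(u,v;q,p)=\int u\dd q+\int v\dd p-\eps\iint\bigl(e^{(u\oplus v-c)/\eps}-1\bigr)\dd q\dd p
\]
over $C(\M)^2$, and the maximum is $\OT(q,p)=\int u\dd q+\int v\dd p$.
\end{proposition}

When both marginals equal $q$, swapping the two potentials gives another solution.
They therefore differ by a constant, and exactly one shift makes them equal. Their
common value is the self-potential $w$, characterized by
\begin{equation}
\label{eq:self}
  e^{-w/\eps}=k*(e^{w/\eps}q).
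\end{equation}
The Sinkhorn velocity field is
\begin{equation}
\label{eq:velocity}
  V_{q,p}=-\grad\frac{\delta\Sink(\cdot,p)}{\delta q}=\grad(w-u).
\end{equation}
This standard expression \citep{feydy2019} is also the starting point of the original
proof. For completeness, App.~\ref{app:velocity} verifies it, together with the
equivalent formula in terms of conditional couplings.

As in \citet{nurgulan2026}, $V_{q,p}\equiv0$ means that the field vanishes on all of
$\M$, and not merely on the support of $q$. One may equally ask for this $\vol$-almost
everywhere. Since $w-u$ is Lipschitz and $\M$ is connected, both conditions say that
$w-u$ is constant.

\section{A Direct Proof}
\label{sec:method}

We first rewrite the potentials as measures (Sec.~\ref{sec:scalings}) and then prove
the theorem (Sec.~\ref{sec:proof}). Sec.~\ref{sec:degenerate} records what else the
construction gives; it is not needed for the proof.

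\subsection{Velocity Fields in Scaling Variables}
\label{sec:scalings}

A \emph{scaling} of $(q,p)$ is a triple of positive measures $(\alpha,\beta,\gamma)$
with
\begin{equation}
\label{eq:scaling}
  q=(k*\beta)\,\alpha,\qquad p=(k*\alpha)\,\beta,\qquad q=(k*\gamma)\,\gamma.
\end{equation}
These are Eqns.~\ref{eq:system} and~\ref{eq:self} in the variables of Sinkhorn's
algorithm. Indeed, potentials give the scaling
\begin{equation}
\label{eq:substitution}
  (\alpha,\beta,\gamma)=\bigl(e^{u/\eps}q,\;e^{v/\eps}p,\;e^{w/\eps}q\bigr).
\end{equation}
Conversely, given a scaling, define $u,v,w$ by $e^{-u/\eps}=k*\beta$,
$e^{-v/\eps}=k*\alpha$ and $e^{-w/\eps}=k*\gamma$. Then Eqn.~\ref{eq:scaling} reads as
Eqn.~\ref{eq:substitution}, which turns these three definitions into
Eqns.~\ref{eq:system} and~\ref{eq:self}. So every pair $(q,p)$ has a scaling, and
every scaling of $(q,p)$ satisfies
\begin{equation}
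\label{eq:ratio}
  V_{q,p}=\eps\,\grad\log\frac{k*\beta}{k*\gamma}.
\end{equation}

\subsection{Identifiability via the Jordan Decomposition}
\label{sec:proof}

\begin{definition}
The field $V$ is \emph{identifiable} if, for all $q,p\in\Prob(\M)$, $V_{q,p}\equiv0$
implies $q=p$. The kernel $k$ is \emph{nondegenerate} if $\sigma=0$ is the only finite
signed measure with $k*\sigma=0$, and \emph{degenerate} otherwise.
\end{definition}

\begin{theorem}[\citealp{nurgulan2026}]
\label{thm:main}
For every symmetric Lipschitz cost $c$ on a compact, connected Riemannian manifold and
every $\eps>0$, the field $V$ is identifiable if and only if $k=e^{-c/\eps}$ is
nondegenerate.
\end{theorem}

\begin{proof}
($\Leftarrow$) Let $k$ be nondegenerate and $V_{q,p}\equiv0$, and take a scaling of
$(q,p)$. By Eqn.~\ref{eq:ratio}, $k*\beta=t\,(k*\gamma)$ for a constant $t>0$, so
$\beta=t\gamma$. Comparing the two expressions for $q$ in Eqn.~\ref{eq:scaling} gives
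$\alpha=\gamma/t$. Hence
\[
  p=(k*\alpha)\,\beta=(k*\gamma)\,\gamma=q.
\]

($\Rightarrow$) Let $k*\sigma=0$ with $\sigma\ne0$, and let $\sigma=\alpha-\beta$ be
the Jordan decomposition. Then
\[
  h:=k*\alpha=k*\beta=\tfrac12\,k*|\sigma|>0,
\]
so $\alpha$ and $\beta$ are both nonzero. Multiply $\sigma$ by a positive constant so
that $k\cdot(\alpha\otimes\beta)$ is a probability measure. As $k$ is symmetric, its
marginals are
\[
  q:=h\alpha,\qquad p:=h\beta.
\]
The triple $(\alpha,\beta,\alpha)$ satisfies Eqn.~\ref{eq:scaling}, so
$V_{q,p}=\eps\,\grad\log(h/h)\equiv0$. But $q-p=h\sigma\ne0$, so $V$ is not
identifiable.
\end{proof}

Intuitively, the field sees a scaling measure only through its image under $k$. If two
measures have the same image, replacing one by the other changes the target and leaves
the field as it was.

\paragraph{Comparison with the Original Proof.}
Tab.~\ref{tab:comparison} lists the steps that are removed. The first implication uses
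the same ingredients as the original. It is shorter because injectivity is applied at
once, so no equation for $p-q$ has to be derived. The second implication uses a
different construction, in which no transport problem is solved and no small parameter
is chosen.

\begin{table}[ht]
\centering\small
\caption{\textbf{The two proofs of Thm.~\ref{thm:main}.} Both start from
Prop.~\ref{prop:potentials} and Eqn.~\ref{eq:velocity}. All rows after the first
concern the counterexample for a degenerate kernel.}
\label{tab:comparison}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}lLL@{}}
\toprule
Step & \citet{nurgulan2026} & This paper\\
\midrule
Preparation
  & Lemma: $V_{q,p}\equiv0$ if and only if $k*\bigl(e^{w/\eps}(p-q)\bigr)=0$
  & The substitution in Eqn.~\ref{eq:substitution}\\
The pair
  & Take $q\propto|\sigma|+\vol$, solve for $w$, and set $p=q+te^{-w/\eps}\sigma$
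  & Marginals of $k\cdot(\sigma^+\otimes\sigma^-)$, normalized\\
Mass of $p$
  & Derive $\int e^{-w/\eps}\dd\sigma=0$ from Eqn.~\ref{eq:self}
  & Automatic for a marginal\\
Positivity of $p$
  & Bound $e^{-w/\eps}$ and take $t$ small
  & Automatic for a marginal\\
Zero velocity
  & Converse half of the lemma
  & $h/h=1$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Degenerate Costs on Compact Manifolds}
\label{sec:degenerate}

The original counterexample is a pair of overlapping distributions. Ours shows that
the failure is as severe as it can be in total variation, and that the divergence
itself misses it.

\begin{corollary}
\label{cor:singular}
If $k$ is degenerate, there are mutually singular $q,p\in\Prob(\M)$ with
$V_{q,p}\equiv0$ and $\Sink(q,p)=0$.
\end{corollary}

See App.~\ref{app:singular} for the proof. Counterexamples of full support are also
available: add $\vol$ to both $\alpha$ and $\beta$ before normalizing. This preserves
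$k*\alpha=k*\beta$ and $\alpha\neq\beta$, which is all that the argument uses.

\paragraph{Squared Geodesic Cost.}
\citet{nurgulan2026} found that $c=\frac12d_g^2$ on the circle
$\mathbb R/2\pi\mathbb Z$ has a degenerate kernel for certain $\eps$. For instance,
$\sigma=\cos(2\theta)\dd\theta$ satisfies
\[
  (k*\sigma)(x)=I(\eps)\cos 2x,\qquad
  I(\eps)=\int_{-\pi}^{\pi}e^{-\theta^2/(2\eps)}\cos2\theta\dd\theta.
\]
Here $I(\eps)\sim\sqrt{2\pi\eps}$ as $\eps\to0$ and $I(\eps)\sim-\pi/(2\eps)$ as
$\eps\to\infty$, so $I$ has a zero. At that value of $\eps$, our construction puts the
model on the two quarter circles where $\cos2\theta>0$ and the target on the other
two. The velocity is nevertheless zero on the whole circle.

\section{Related Work}

\paragraph{Identifiability of Sinkhorn Fields.}
Thm.~\ref{thm:main} is due to \citet{nurgulan2026}, and theirs is the only earlier
proof of the full equivalence that we know. \citet{he2026} and \citet{han2026} treat
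identifiability for the quadratic Euclidean cost. \citet{gretton2026} prove it for a
one-iteration proxy of the Sinkhorn field with a Gaussian kernel. They write the proxy
in terms of a difference of logarithmic gradients, deduce that two smoothed measures
are proportional, and apply injectivity. Our first implication follows this pattern.

\paragraph{Scaling Measures.}
The description of an entropic coupling as $k\cdot(\alpha\otimes\beta)$ goes back to
Schr\"odinger, and \citet{beurling1960} studied the map from $\alpha\otimes\beta$ to
the marginals. \citet{feydy2019} use the substitution $\gamma=e^{w/\eps}q$ to show
that the Sinkhorn divergence is positive when the kernel is positive definite and
universal. For such kernels, \citet{lavenant2024} use $k*\gamma$ as a coordinate on
$\Prob(\M)$ and recover $q$ as $(k*\gamma)\gamma$; see also \citet{navas2026}. That
inversion is the closest precedent for our argument. What we add is its application to
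the two Jordan parts of a measure annihilated by $k$, a situation that their
hypotheses exclude.

\section{Conclusion}

In scaling variables, the identifiability theorem of \citet{nurgulan2026} reduces to
two short observations. An injective kernel forces the scaling measures of a
zero-velocity pair to be proportional, so the marginals agree. A noninjective kernel
supplies, through the Jordan decomposition, the scaling measures of a mutually singular
pair with zero velocity.

\appendix
\section*{Appendix}

App.~\ref{app:velocity} checks the standard formulas for the velocity field, which are
common background for both proofs. We include the check because \citet{feydy2019}
state their results under a standing assumption of positive definiteness.
App.~\ref{app:singular} proves Cor.~\ref{cor:singular}.

\section{Proofs}

\subsection{Standard Formulas for the Velocity Field}
\label{app:velocity}

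\paragraph{First Variation.}
Let $q_s=q+s\chi$ and $p_s=p+s\xi$, for $s\in[0,1]$, be segments in $\Prob(\M)$. Let
$(u_s,v_s)$ be their potentials, normalized by $u_s(x_0)=0$ at a fixed point $x_0$. By
Eqn.~\ref{eq:system}, these functions inherit the Lipschitz constant of $c$ and are
uniformly bounded. Every uniform limit point as $s\to0$ solves Eqn.~\ref{eq:system}
for $(q,p)$. By the Arzel\`a--Ascoli theorem and uniqueness,
$(u_s,v_s)\to(u_0,v_0)$ uniformly.

Put $F(s)=\OT(q_s,p_s)$ and $\ell_s=\int u_s\dd\chi+\int v_s\dd\xi$. By
Eqn.~\ref{eq:system}, the function $e^{(u_r\oplus v_r-c)/\eps}-1$ integrates to zero
against $q_r(\mathrm dx)$ for every $y$, and against $p_r(\mathrm dy)$ for every $x$.
Hence, uniformly in $r,s\in[0,1]$,
\[
  F(s)\ge D(u_r,v_r;q_s,p_s)=F(r)+(s-r)\,\ell_r+O\bigl((s-r)^2\bigr).
\]
Applying this to the parameters $0$ and $s$ in both orders gives
\[
  s\ell_0-O(s^2)\le F(s)-F(0)\le s\ell_s+O(s^2),
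\]
so $F'(0^+)=\ell_0$. Thus $\OT(q_s,p)$ has derivative $\int u\dd\chi$ at $0^+$, and
$\OT(q_s,q_s)$ has derivative $2\int w\dd\chi$. The first variation of
$\Sink(\cdot,p)$ at $q$ is therefore $u-w$, as stated in Eqn.~\ref{eq:velocity}.

\paragraph{Conditional Couplings.}
With the scaling in Eqn.~\ref{eq:substitution}, we have
$\pi^{qp}=k\cdot(\alpha\otimes\beta)$ and $\pi^{qq}=k\cdot(\gamma\otimes\gamma)$.
Their conditional laws have the canonical versions
\[
  \pi^{qp}(\mathrm dy\mid x)=\frac{k(x,y)\,\beta(\mathrm dy)}{(k*\beta)(x)},\qquad
  \pi^{qq}(\mathrm dy\mid x)=\frac{k(x,y)\,\gamma(\mathrm dy)}{(k*\gamma)(x)},
\]
defined at every $x\in\M$. Suppose that $c(\cdot,y)$ is differentiable at $x$ for
$(p+q)$-almost every $y$. The Lipschitz bound and dominated convergence let us
differentiate under the integrals in Eqn.~\ref{eq:ratio}, which gives
\[
  V_{q,p}(x)=-\int\grad^{(1)}c(x,y)\,\pi^{qp}(\mathrm dy\mid x)
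             +\int\grad^{(1)}c(x,y)\,\pi^{qq}(\mathrm dy\mid x),
\]
where $\grad^{(1)}$ is the gradient in the first argument. This is the field denoted
$V^{\eps,c}_{q,p}$ by \citet{nurgulan2026}. The supposition holds at every $x$ if $c$
is differentiable in its first argument. For a general Lipschitz cost it holds at
$\vol$-almost every $x$, by the theorems of Rademacher and Fubini.

\subsection{Proof of Corollary~\ref{cor:singular}}
\label{app:singular}

\begin{proof}
Take $q=h\alpha$ and $p=h\beta$ from the proof of Thm.~\ref{thm:main}. They have zero
velocity, and they are mutually singular because $\alpha$ and $\beta$ are. Put
$w=-\eps\log h$. Then
\[
  k*(e^{w/\eps}q)=k*(e^{w/\eps}p)=h=e^{-w/\eps},
\]
so $(w,w)$ solves Eqn.~\ref{eq:system} for each of the pairs $(q,p)$, $(q,q)$ and
$(p,p)$. By Prop.~\ref{prop:potentials},
\[
  \Sink(q,p)=\int w\dd(q+p)-\int w\dd q-\int w\dd p=0.\qedhere
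\]
\end{proof}

\end{document}
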